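\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathsf{N}}

\title{Which Random Projections Are Sequential?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential random projection, each coordinate of the projected vector is chosen after the earlier columns of the matrix have been seen. Existing guarantees assume sub-Gaussian columns. We ask whether the ordinary Johnson--Lindenstrauss (JL) property, which concerns only fixed vectors, is enough by itself. For i.i.d.\ columns it is: every $(\eps,\delta)$-JL matrix with $T$ such columns is sequential with distortion $O(\eps)$ and failure probability $O(\sqrt\delta\log T)$, under no moment, symmetry or normalization assumption. For the Krahmer--Ward transform, a restricted isometry with random column signs, it is not. There adaptivity can raise the distortion from $\eps$ to order $\sqrt\eps$, and never further, however long the horizon. We determine the worst distortion for all parameters up to a factor $\log\log T$, and show that only a constant is lost once the order of the restricted isometry reaches $\log^3T$. In this range every JL matrix becomes sequential after random signing, at the cost of a logarithmic factor in $\log(1/\delta)$. That factor is necessary even for independent columns.
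\end{abstract}

\section{Introduction}

Random projection replaces a vector $x\in\R^T$ by $\Pi x$, where $\Pi=(\z_1,\dots,\z_T)\in\R^{M\times T}$ is a random matrix. The lemma of \citet{jl} provides distributions for which $\|\Pi x\|\approx\|x\|$ with high probability. Many others are now known, including matrices with discrete entries \citep{achlioptas}, sparse matrices \citep{kn}, and restricted isometries with random column signs \citep{kw}. Their guarantees apply to a vector that is fixed before the matrix is drawn.

\subsection{From fixed vectors to sequential inputs}

Motivated by exploration in bandits and reinforcement learning, \citet{li} allowed $x_t$ to depend on $\z_1,\dots,\z_{t-1}$. Suppose the columns have unit norm and are conditionally $\sqrt{c_0/M}$-sub-Gaussian, and the inputs are bounded with a fixed nonzero first value. His theorem shows that $M=O(c_0\eps^{-2}\log(T/\delta))$ rows preserve the norm of every prefix of $x$. This is the main tool in the analysis of Ensemble++ \citep{ensemble}.

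Li points out that the classical \emph{proofs} break down under this dependence. We ask whether the classical \emph{conclusion} survives it.
\begin{quote}
If a random matrix preserves the norm of every fixed vector with high probability, must it also preserve the norm of a sequentially chosen vector?
\end{quote}
To our knowledge this question has not been studied.

\paragraph{What earlier work leaves open.}
\begin{itemize}
\item \emph{Sub-Gaussian analysis.} The constant $c_0$ is large for sparse columns, and it is of order $M$ for a known column with a random sign. The theorem of \citet{li} is therefore lossy or vacuous for these transforms (Examples~\ref{ex:sparse} and~\ref{ex:fast}). \citet{banerjee} allow dependence among sub-Gaussian entries of the matrix, but their set of projected vectors is deterministic.
\item \emph{Fixed-vector analysis.} The proof of \citet{kw} sorts the coordinates of $x$ and applies a chaos inequality with deterministic coefficients. Its extensions \citep{ors,mendelson} concern deterministic sets. In our setting the coefficients depend on the signs.
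\item \emph{Decoupling.} Tangent-sequence inequalities \citep{hitczenko,pg} replace $\z_t$ by an independent copy in $\sum_tx_t\langle\z_t,\sum_{s<t}x_s\z_s\rangle$. The inner sums remain adaptive, so the JL hypothesis still does not apply. Theorem~\ref{thm:lower} shows that this obstacle is real.
\end{itemize}
Attacks on linear sketches \citep{hw,cs} concern a different model, in which the same columns are queried repeatedly. Here each column is used once.

\paragraph{Contributions.}
\begin{itemize}
\item[1.] \textbf{A transfer theorem for i.i.d.\ columns.} Every JL matrix with i.i.d.\ columns is sequential (Theorem~\ref{thm:iid}). Up to constant factors, the price is an additive $\log\log T$ in $\log(1/\delta)$. The JL hypothesis is used as a black box, at a single pair $(\eps,\delta)$.
\item[2.] \textbf{A sequential Krahmer--Ward theorem.} A restricted isometry of level $\eps$ with random signs has sequential distortion $O(\sqrt\eps)$ at every horizon, and $O(\eps)$ if its order is at least $\log^3(4T)$ (Theorem~\ref{thm:rip}). The input may know the restricted isometry in advance.
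\item[3.] \textbf{Lower bounds.} The square root is attained, and Theorem~\ref{thm:rip} is optimal within a factor $O(\log\log T)$ for all parameters. For columns that are independent but not identically distributed, the price of adaptivity can be a multiplicative logarithm (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Probabilistic formalism \& statements}

\subsection{Probabilistic formalism}

Fix $T\ge2$ and a filtration $(\F_t)_{t=0}^T$. The column $\z_t\in\R^M$ is $\F_t$-measurable. An \emph{input} is a real predictable process, so $x_t$ is $\F_{t-1}$-measurable. Write
\[
A_t=\sum_{s\le t}x_s\z_s,\qquad S_t=\sum_{s\le t}x_s^2,\qquad Y_t=\|A_t\|^2-S_t,\qquad \ell=\log(4T).
\]
The norm $\|\cdot\|$ is Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line.

\begin{definition}[JL property]
$\Pi$ is \emph{$(\eps,\delta)$-JL} if $\prob(|\|\Pi x\|^2-1|>\eps)\le\delta$ for every deterministic unit vector $x\in\R^T$.
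\end{definition}

\begin{definition}[Sequential property]\label{def:seq}
$\Pi$ is \emph{$(\eps,\delta)$-sequential} if $\prob(\max_t|Y_t|>\eps)\le\delta$ for every input with $S_T\le1$.
\end{definition}

This implies a relative guarantee of the form in \citet{li}, by the doubling argument used for tracking norms in data streams \citep{bdn}.

\begin{lemma}[Relative error]\label{lem:rel}
Let $\Pi$ be $(\eps,\delta)$-sequential and $0<s_0\le s_1$. For any input, with probability at least $1-\delta(1+\log_2(s_1/s_0))$,
\[
(1-2\eps)S_t\le\|A_t\|^2\le(1+2\eps)S_t\qquad\text{for all $t$ with } s_0\le S_t\le s_1 .
\]
\end{lemma}
\begin{proof}
For each integer $1\le j\le1+\log_2(s_1/s_0)$, apply Definition~\ref{def:seq} to the input $x_t\one\{S_t\le2^js_0\}/\sqrt{2^js_0}$. Outside the failure events, $2^{j-1}s_0\le S_t\le2^js_0$ implies $|Y_t|\le\eps2^js_0\le2\eps S_t$.
\end{proof}

\begin{definition}[Restricted isometry]
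A matrix $\Phi=(\phi_1,\dots,\phi_T)$ is \emph{$(k,\eps)$-RIP} if $|\|\Phi v\|^2-\|v\|^2|\le\eps\|v\|^2$ for every $k$-sparse $v$, that is, every $v$ with at most $k$ nonzero entries.
\end{definition}

\begin{definition}[Fresh signs]
An adapted process $(\sigma_t)$ is a sequence of \emph{fresh signs} if each $\sigma_t$ is uniform on $\{-1,1\}$ and independent of $\F_{t-1}$.
\end{definition}

\subsection{Transfer theorems for sequential random projection}

\begin{theorem}[I.i.d.\ columns]\label{thm:iid}
Suppose the columns are identically distributed and each $\z_t$ is independent of $\F_{t-1}$. Let $\eps,\delta>0$. If $\Pi$ is $(\eps,\delta)$-JL, then for every $K\ge1$ it is
\[
\big(CK\eps,\ C(\delta\ell^2)^{K/(K+1)}\big)\text{-sequential}.
\]
In particular, it is $(C\eps,C\sqrt\delta\,\ell)$-sequential.
\end{theorem}

\begin{example}[Sparse columns]\label{ex:sparse}
Split the $M$ rows into $s$ equal blocks. In each block of each column, independently place one entry $\pm s^{-1/2}$ with uniform position and sign. For $\eps,\delta<1/2$, \citet{kn} show that this is $(\eps,\delta)$-JL for suitable $M=O(\eps^{-2}\log(1/\delta))$ and $s=O(\eps^{-1}\log(1/\delta))$. By Theorem~\ref{thm:iid}, the inequalities in Lemma~\ref{lem:rel} hold with probability $1-\delta$ for
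\[
M=O(\eps^{-2}\kappa),\qquad s=O(\eps^{-1}\kappa),\qquad \kappa=\log\frac{\ell\,(1+\log_2(s_1/s_0))}{\delta}.
\]
For comparison, a column takes each of its values with probability $(s/2M)^s$, so its sub-Gaussian constant satisfies $M/c_0\le2s\log(2M/s)$. The condition in \citet{li} then forces $s\log(2M/s)\ge8\eps^{-2}\log(1/\delta)$.
\end{example}

\begin{remark}
A $\log\log T$ term cannot be avoided in the relative guarantee. For $\z_t\sim N(0,I/M)$ and $x_t=1$, the first coordinate alone gives $\max_t\|A_t\|^2/S_t\ge(\log\log T)/M$ with probability tending to one \citep{de}. Theorem~\ref{thm:iid} does not contain Li's theorem, which lets the law of a column depend on the past.
\end{remark}

We turn to columns with different laws. \citet[Theorem 3.1]{kw} proved that a $(k,\eps)$-RIP matrix with $\eps<1/4$ becomes $(4\eps,4e^{-k/40})$-JL when its columns receive independent random signs.

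\begin{theorem}[Sequential Krahmer--Ward theorem]\label{thm:rip}
Let $2\le k\le T$ and $0<\eps\le1$. Let $\Phi$ be a deterministic $(k,\eps)$-RIP matrix and $(\sigma_t)$ fresh signs. Then the matrix with columns $\z_t=\sigma_t\phi_t$ is $(C\eps_*,e^{-k})$-sequential, where
\[
\eps_*=\min\Big\{\sqrt\eps,\ \eps\big(\Lambda+\sqrt{\ell/k}\,\big)\Big\},\qquad \Lambda=\log\big(2+\min\{k,\ell^3/k\}\big).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] For all $2\le k\le T$ and $0<\eps\le1$ there are a $(k,\eps)$-RIP matrix with $T$ unit columns and an input with $S_T=1$ such that, for $\z_t=\sigma_t\phi_t$,
\[
\prob\Big(Y_T\ge c\min\big\{\sqrt\eps,\ \eps(1+\sqrt{\ell/k}\,)\big\}\Big)\ge2^{-k}.
\]
\item[(b)] Let $k\ge1$, $n\ge2$ and $T=1+kn$. There is a matrix with independent symmetric unit columns that is $(\eps,2n^{-k\eps^2/4})$-JL for every $\eps>0$, although some input with $S_T=1$ has $\prob(|Y_T|=1)=2^{1-k}$.
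\end{itemize}
\end{theorem}

\begin{remark}
Since $2^{-k}>e^{-k}$, Theorems~\ref{thm:rip} and~\ref{thm:lower}(a) determine the worst distortion at failure probability $e^{-k}$ up to the factor $\Lambda\le\log(2+\ell^{3/2})$. They match up to constants in three regimes:
\[
\begin{array}{ll}
\Theta(\eps)&\text{if }\ell^3\le k,\\[2pt]
\Theta(\eps\sqrt{\ell/k}\,)&\text{if }k\log^2(2+k)\le\ell\le k/\eps,\\[2pt]
\Theta(\sqrt\eps\,)&\text{if }\ell\ge k/\eps .
\end{array}
\]
\end{remark}

\begin{example}[One random bit per step]\label{ex:fast}
Theorem~\ref{thm:rip} applies to subsampled Hadamard matrices \citep{rv} and to deterministic restricted isometries \citep{devore}. The matrix can be public, and each step uses one fresh bit. Given $\Phi$, the column $\sigma_t\phi_t$ has variance close to one in the direction of $\phi_t$, so a sub-Gaussian analysis gives nothing.
\end{example}

\begin{corollary}[Arbitrary JL matrices]\label{cor:any}
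Let $\ell^3\le k\le T$, $\eps\le1/2$ and $\delta\le(9e^2T/k)^{-k}$. Let $\Phi$ be any $\F_0$-measurable $(\eps,\delta)$-JL matrix. After multiplying its columns by fresh signs, it is $(C\eps,2e^{-k})$-sequential.
\end{corollary}
\begin{proof}
As in \citet{baraniuk}, take a $1/4$-net with at most $9^k$ points in the unit sphere of each $k$-dimensional coordinate subspace. A union bound shows that $\Phi$ is $(k,2\eps)$-RIP except with probability $(9eT/k)^k\delta\le e^{-k}$. Condition on $\Phi$ and apply Theorem~\ref{thm:rip}.
\end{proof}

The order $k\log(T/k)$ required of $\log(1/\delta)$ is optimal. Indeed, for any small $\eta>0$, the matrix in Theorem~\ref{thm:lower}(b) is $(2\sqrt\eta,2n^{-\eta k})$-JL. Fresh signs do not change its law, and it is not $(1/2,2e^{-k})$-sequential. The same example shows that identical distribution cannot be dropped from Theorem~\ref{thm:iid}.

\section{Technical ideas \& details}

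The proof of Theorem~\ref{thm:iid} starts from the recursion of \citet{li},
\begin{equation}\label{eq:rec}
Y_t=2\sum_{s\le t}x_s\langle\z_s,A_{s-1}\rangle+\sum_{s\le t}x_s^2(\|\z_s\|^2-1).
\end{equation}
A step with $x_t^2\approx1/n$ looks like one of the $n$ equal steps in the projection of a flat vector. A tail bound for that projection yields an exponential moment for one truncated step, and these moments can be multiplied along an adaptive path. We use this twice. The first use shows that $A_t$ is nearly orthogonal to independent projections of flat vectors. That is the hypothesis needed for the second use, on the first sum in \eqref{eq:rec}.

For Theorem~\ref{thm:rip} we condition on the bad event. The signed input then splits into a drift and a martingale. The drift is nearly $k$-sparse, so the RIP controls it. The martingale contributes at most $\eps$ to the expected distortion. Any loss from adaptivity is in the cross term.

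\subsection{Exponential supermartingales from tail bounds}

For partial sums $W_j$ of i.i.d.\ real random variables,
\begin{equation}\label{eq:ms}
\prob\big(\max_{j\le n}|W_j|>30\big)\le9\,\prob(|W_n|>1).
\end{equation}
This is Theorem 1 of \citet{ms} combined with Etemadi's inequality, as in Corollary 4 there. We iterate it in the manner of \citet{hj}. Write $\bar\xi=\xi\one\{|\xi|\le60\}$.

\begin{lemma}[One step]\label{lem:one}
Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, and let $p=\prob(|\xi_1+\dots+\xi_n|>1)$. Suppose $p\le r$, where $0<r\le1/36$, and define $\lambda$ by $e^{90\lambda}=1/(18r)$. Then
\[
\prob(|\xi|>60)\le18p/n,\qquad \E e^{a\lambda\bar\xi}\le e^{180\lambda/n}\quad\text{for all }|a|\le1.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ms}, with probability at least $1-9p$ all partial sums lie in $[-30,30]$. On this event $|\xi_j|\le60$ for every $j$. Hence $n\prob(|\xi|>60)\le-\log(1-9p)\le18p$. Also, $U=\max_{j\le n}|\bar\xi_1+\dots+\bar\xi_j|$ satisfies $\prob(U>30)\le9r$.

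When the truncated walk first leaves $[-30,30]$, its absolute value is at most $90$. Restarting there gives $\prob(U>90(j+1))\le9r\,\prob(U>90j)$ for $j\ge0$. Thus $\prob(U>90j)\le(9r)^j$, and
\[
\E e^{\lambda U}\le\sum_{j\ge0}e^{90\lambda(j+1)}(9r)^j=2e^{90\lambda}\le e^{180\lambda}.
\]
By independence, $(\E e^{\pm\lambda\bar\xi})^n\le e^{180\lambda}$. Convexity in $a$ finishes the proof.
\end{proof}

\begin{lemma}[Adaptive steps]\label{lem:paste}
Let $(\xi_t)$ be adapted. Let $a_t\in[-1,1]$ and $n_t\in\{1,2,\dots\}$ be predictable, with $\sum_t1/n_t\le6$. Let $p_t$ be the number $p$ of Lemma~\ref{lem:one} for $n=n_t$ and the conditional law of $\xi_t$ given $\F_{t-1}$, and put $R=\max_tp_t$. For $K\ge1$ and $0<r\le1/36$,
\begin{equation}\label{eq:paste}
\prob\Big(\max_t\Big|\sum_{s\le t}a_s\xi_s\Big|>1170K\Big)\le\prob(R>r)+108\,\E R+2(18r)^K.
\end{equation}
If $R\le\rho$ for a constant $\rho$, the probability on the left is at most $144\rho$.
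\end{lemma}
\begin{proof}
By Lemma~\ref{lem:one}, the probability that some $t$ has both $p_t\le r$ and $|\xi_t|>60$ is at most $\E\sum_t18p_t/n_t\le108\,\E R$. Outside this event and $\{R>r\}$, the sums in \eqref{eq:paste} equal $W_t=\sum_{s\le t}a_s\bar\xi_s\one\{p_s\le r\}$. The same lemma shows that
\[
\exp\Big(\pm\lambda W_t-180\lambda\sum_{s\le t}1/n_s\Big)
\]
are supermartingales. Ville's inequality gives $\prob(\max_t|W_t|>1080+90K)\le2e^{-90K\lambda}=2(18r)^K$, which proves \eqref{eq:paste}. The last assertion is trivial for $\rho>1/36$. Otherwise take $r=\rho$, or let $r\downarrow0$ if $\rho=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{proof}
We may assume $\beta:=\delta\ell^2\le1$. Fix an input with $S_T\le1$. Let $\mathcal D=\{1,2,4,\dots\}\cap[1,T/2]$, so that $|\mathcal D|\le2\ell$. Let $n_t$ be the largest $n\in\mathcal D$ with $nx_t^2\le1$. Then $1/n_t\le2x_t^2+4/T$, and so $\sum_t1/n_t\le6$.

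For $n\in\mathcal D$, let $Z_n$ and $Z_n'$ have the law of $n^{-1/2}(\z_1+\dots+\z_n)$. Take all these vectors independent of each other and of $\F_T$. Define
\[
\rho_u(v)=\max_{n\in\mathcal D}\prob(|\langle Z_n,v\rangle|>u),\qquad v\in\R^M,\ u>0.
\]
For $n,m\in\mathcal D$ we have $n+m\le T$. Hence each of $(Z_n\pm Z_m')/\sqrt2$ has the law of $\Pi x$ for a deterministic unit vector $x$. Their squared norms differ by $2\langle Z_n,Z_m'\rangle$, so
\begin{equation}\label{eq:polar}
\prob(|\langle Z_n,Z_m'\rangle|>\eps)\le2\delta .
\end{equation}

\emph{Step 1: the sketch against an independent vector.} Fix $v\in\R^M$ and put $\eps'=1170\eps$. Apply Lemma~\ref{lem:paste} with $a_t=x_t\sqrt{n_t}$ and $\xi_t=\langle\z_t,v\rangle/(\eps\sqrt{n_t})$. Here $R\le\rho_\eps(v)$, so
\[
\prob\big(\max_t|\langle A_t,v\rangle|>\eps'\big)\le144\rho_\eps(v).
\]
Use this with $v=Z_m'$, conditionally on $Z_m'$. By Fubini's theorem and \eqref{eq:polar},
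\begin{align}
\E\max_t\rho_{\eps'}(A_t)&\le\sum_{m\in\mathcal D}\prob\big(\max_t|\langle A_t,Z_m'\rangle|>\eps'\big)\nonumber\\
&\le144\sum_{m\in\mathcal D}\E\rho_\eps(Z_m')\le288|\mathcal D|^2\delta\le C\beta.\label{eq:swap}
\end{align}

\emph{Step 2: the sketch against its own increments.} Apply Lemma~\ref{lem:paste} with the same $a_t$ and with $\xi_t=\langle\z_t,A_{t-1}\rangle/(\eps'\sqrt{n_t})$. Now $p_t\le\rho_{\eps'}(A_{t-1})$, so $\E R\le C\beta$ by \eqref{eq:swap}. Taking $r=\beta^{1/(K+1)}/36$ and using Markov's inequality gives
\[
\prob\Big(\max_t\Big|\sum_{s\le t}x_s\langle\z_s,A_{s-1}\rangle\Big|>1170K\eps'\Big)\le C\beta^{K/(K+1)}.
\]

\emph{Step 3: the diagonal.} For $n\in\mathcal D$ and independent uniform signs $\eta_t$, write
\[
\Big\|n^{-1/2}\sum_{t\le n}\eta_t\z_t\Big\|^2-1=U_n+W,\qquad U_n=\frac1n\sum_{t\le n}(\|\z_t\|^2-1).
\]
Given the columns, $W$ is a centered quadratic polynomial in the signs. Bonami's inequality \citep[Section 9.1]{odonnell} states that $\E_\eta W^4\le81(\E_\eta W^2)^2$. By H\"older's inequality, $(\E_\eta|W|)^2\ge\E_\eta W^2/81$. The positive and negative parts of $W$ both have mean $\E_\eta|W|/2$. By Cauchy--Schwarz, each of the events $W\ge0$ and $W\le0$ therefore has conditional probability at least $1/324$. The JL property, applied for each choice of signs, now gives $\prob(|U_n|>\eps)\le324\delta$.

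Apply Lemma~\ref{lem:paste} with $a_t=n_tx_t^2$ and $\xi_t=(\|\z_t\|^2-1)/(\eps n_t)$, for which $R\le324\delta$. Except with probability $C\delta$, the second sum in \eqref{eq:rec} stays in $[-\eps',\eps']$ for all $t$. Together with Step 2, this proves the theorem.
\end{proof}

\subsection{Deterministic consequences of the restricted isometry property}

Let $\Phi$ be as in Theorem~\ref{thm:rip}, and put
\[
H=\Phi^\top\Phi-I,\qquad\theta=3\eps/\sqrt k .
\]
Let $\|y\|_{(m)}$ be the largest Euclidean norm of a restriction of $y$ to at most $m$ coordinates. Fewer than $m$ coordinates of $y$ exceed $\|y\|_{(m)}/\sqrt m$ in absolute value. For $a\ge0$,
\begin{equation}\label{eq:soft}
\|y\|_{(k)}\le a\sqrt k+\Big(\sum_i(|y_i|-a)_+^2\Big)^{1/2}.
\end{equation}

The RIP gives $|u^\top Hv|\le\eps\|u\|\|v\|$ when $u$ and $v$ are $\lfloor k/2\rfloor$-sparse. A $jk$-sparse vector splits into $3j$ such pieces with disjoint supports. By Cauchy--Schwarz, for positive integers $j,j'$,
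\begin{equation}\label{eq:block}
\|Hv\|_{(jk)}\le3\eps\sqrt{jj'}\,\|v\|\qquad\text{for every $j'k$-sparse }v .
\end{equation}
In particular, each column of $H$ has fewer than $k$ entries larger than $\theta$ in absolute value.

Sort the coordinates of $m\in\R^T$ by size and cut them into blocks of length $k$, as in \citet{crt}. This writes $m$ as a sum of $k$-sparse vectors whose norms add up to at most $\nu(m):=\|m\|+\|m\|_1/\sqrt k$. Consequently
\begin{equation}\label{eq:shell}
|\langle m,y\rangle|\le\nu(m)\|y\|_{(k)},\qquad|m^\top Hm|\le3\eps\,\nu(m)^2.
\end{equation}

Finally, define
\[
B_{it}=\theta^{-1}H_{it}\one\{|H_{it}|\le\theta\},\qquad v_i(x)=\sum_tx_t^2B_{it}^2,
\]
and let $\mathcal X=\{x\in\R^T:\|x\|\le1,\ \|x\|_\infty\le k^{-1/2}\}$. On $\mathcal X$ we have $0\le v_i\le1$. The numbers $v_i$ will be variances. The next two lemmas say that few of them are large and that they can form only few patterns. Both are proved in Appendix~\ref{app}.

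\begin{lemma}[Few rows have large variance]\label{lem:var}
For every $x\in\mathcal X$,
\[
\sum_{i:\,v_i(x)\ge36/k}\exp\big(-144/v_i(x)\big)\le Ck .
\]
\end{lemma}

\begin{lemma}[Few variance patterns]\label{lem:cell}
Let $\Delta=\min\{1,8\ell^2/k\}$. The set $\mathcal X$ is a union of at most $e^k$ closed sets, called cells, such that $v_i(x)\le4v_i(x')+\Delta$ for all $i$ whenever $x$ and $x'$ lie in the same cell.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rip}}

Setting the input to zero after the first time $|Y_t|$ exceeds a given level produces another input. It therefore suffices to prove the following: if $S_T\le1$ and $\prob(|Y_T|>u)>e^{-k}$, then $u\le C\eps_*$.

Let $x_t^\flat=x_t\one\{|x_t|\le k^{-1/2}\}$, so that $x^\flat\in\mathcal X$. By Lemma~\ref{lem:cell}, there are a sign $\zeta$ and a cell $\mathcal C$ such that
\[
E=\{\zeta Y_T>u,\ x^\flat\in\mathcal C\}\qquad\text{satisfies}\qquad\prob(E)\ge e^{-2k}/2\ge e^{-3k}.
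\]
Let $\Q=\prob(\cdot\mid E)$. Choose $\F_{t-1}$-measurable versions $b_t\in[-1,1]$ of $\E_\Q[\sigma_t\mid\F_{t-1}]$, and put
\[
m_t=x_tb_t,\qquad w_t=x_t(\sigma_t-b_t).
\]
Under $\Q$ the $w_t$ are martingale differences. For all real $\lambda$,
\begin{equation}\label{eq:w}
|w_t|\le2|x_t|,\qquad\E_\Q[w_t^2\mid\F_{t-1}]\le x_t^2,\qquad\E_\Q[e^{\lambda w_t}\mid\F_{t-1}]\le e^{\lambda^2x_t^2/2},
\end{equation}
where the last bound is Hoeffding's lemma. For a random vector $y$, write $\N(y)=(\E_\Q\|y\|_{(k)}^2)^{1/2}$.

The first claim bounds the energy of the drift by relative entropy. This is a discrete form of an argument of \citet{follmer}; see also \citet{lehec}.

\begin{claim}\label{cl:drift}
$u\le49\eps+8\,\N(Hw)$.
\end{claim}
\begin{proof}
The variable $G=\exp\sum_t(b_t\sigma_t-b_t^2/2)$ has $\E_\prob G\le1$, so $\E_\Q G\le e^{3k}$. By Jensen's inequality,
\[
\tfrac12\E_\Q\|b\|^2=\E_\Q\log G\le3k .
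\]
Since $\|m\|\le1$ and $\|m\|_1\le\|b\|$, it follows that $(\E_\Q\nu(m)^2)^{1/2}\le1+\sqrt6\le4$. Now
\[
Y_T=m^\top Hm+2\langle m,Hw\rangle+w^\top Hw .
\]
Martingale differences are orthogonal, so $|\E_\Q w^\top Hw|=|\sum_tH_{tt}\E_\Q w_t^2|\le\eps$. By \eqref{eq:shell} and Cauchy--Schwarz, the other two terms have expected absolute values at most $48\eps$ and $8\N(Hw)$. Finally $u\le|\E_\Q Y_T|$ by the choice of $E$.
\end{proof}

The next bound does not involve $T$. The reason is that, at any one time, only about $k/\eps$ columns can be noticeably correlated with the martingale part of the sketch.

\begin{claim}\label{cl:sqrt}
$\N(Hw)\le23\sqrt\eps$.
\end{claim}
\begin{proof}
Let $L=\lceil1/\eps\rceil\le2/\eps$ and $w^t=(w_1,\dots,w_t,0,\dots,0)$. Put
\[
y^t=Hw^t,\qquad D_t=2+3\max_{0\le s\le t}\|\Phi w^s\|.
\]
By \eqref{eq:block}, any $Lk$ or fewer columns of $\Phi$ form a matrix with squared operator norm at most $1+3\eps L\le7$. Since $y^t=\Phi^\top\Phi w^t-w^t$ and $\|w^t\|\le2$, we have $\|y^t\|_{(Lk)}\le D_t$. Hence the predictable set
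\[
I_t=\big\{i:|y_i^{t-1}|>D_{t-1}\sqrt{\eps/k}\,\big\}\cup\big\{i:|H_{it}|>\theta\big\}
\]
has at most $(L+1)k$ elements. Using \eqref{eq:block} again,
\[
\sum_{i\in I_t}H_{it}^2\le9\eps^2(L+1)\le27\eps .
\]

Define a threshold and a potential by
\[
h_t=D_t\sqrt{\eps/k}+2\theta,\qquad\Psi_t=\sum_i(|y_i^t|-h_t)_+^2,
\]
and let $f(y)=(|y|-h_{t-1})_+^2$. The threshold is nondecreasing, and $|y_i^t|\le h_{t-1}$ for $i\notin I_t$. The derivative of $f$ is $2$-Lipschitz. Therefore
\[
\Psi_t\le\sum_{i\in I_t}f(y_i^{t-1}+w_tH_{it})\le\Psi_{t-1}+w_t\sum_{i\in I_t}f'(y_i^{t-1})H_{it}+27\eps w_t^2 .
\]
The middle term has mean zero under $\Q$, so $\E_\Q\Psi_T\le27\eps$.

We also have $\E_\Q\|\Phi w\|^2=\sum_t\|\phi_t\|^2\E_\Q w_t^2\le2$. Doob's inequality gives $(\E_\Q D_T^2)^{1/2}\le2+6\sqrt2\le11$. By \eqref{eq:soft} with $a=h_T$,
\[
\N(Hw)\le11\sqrt\eps+6\eps+\sqrt{27\eps}\le23\sqrt\eps .\qedhere
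\]
\end{proof}

\begin{claim}\label{cl:log}
$\N(Hw)\le C\eps(\Lambda+\sqrt{\ell/k}\,)$.
\end{claim}
\begin{proof}
Let $w_t^\flat=w_t\one\{|x_t|\le k^{-1/2}\}$. The vector $w-w^\flat$ is $k$-sparse, so $\N(H(w-w^\flat))\le6\eps$. Each column of $H-\theta B$ has norm at most $3\eps$, so orthogonality gives $\N((H-\theta B)w^\flat)\le3\eps$. It remains to show
\begin{equation}\label{eq:goal}
\N(Bw^\flat)\le C(\Lambda\sqrt k+\sqrt\ell\,).
\end{equation}

We use one scalar estimate. Let $X=\sum_tc_tw_t$, where $c_t$ is predictable and $\sum_tc_t^2x_t^2\le V$ holds $\Q$-almost surely for a constant $V>0$. Let $\pi$ be the $\Q$-probability that $c_tx_t\ne0$ for some $t$. The event that $t$ is the first such time lies in $\F_{t-1}$. Conditioning on it and using \eqref{eq:w} gives $\Q(|X|>s)\le2\pi e^{-s^2/(2V)}$ for $s>0$. Integrating,
\begin{equation}\label{eq:tail}
\E_\Q(|X|-a)_+^2\le4\pi Ve^{-a^2/(2V)}\qquad(a\ge0).
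\end{equation}

Put $V_0=36/\min\{k,\ell\}$ and $V_j=2^jV_0$. Let $J$ be the least integer with $V_J\ge5\max\{\Delta,V_0\}$. Then $V_J\le180$. Since $\Delta/V_0\le\min\{k,\ell^3/k\}$, we also have $J\le C\Lambda$. The running variance $v_{i,t}=\sum_{s\le t}(x_s^\flat)^2B_{is}^2$ is predictable and nondecreasing in $t$. Write
\[
Bw^\flat=y^{(0)}+y^{(1)}+\dots+y^{(J+1)},
\]
where $y_i^{(j)}$ collects the terms $B_{it}w_t^\flat$ for which $v_{i,t}$ lies in $[0,V_0]$ if $j=0$, in $(V_{j-1},V_j]$ if $1\le j\le J$, and in $(V_J,\infty)$ if $j=J+1$. We bound each part by \eqref{eq:soft} and \eqref{eq:tail}.

\emph{The part $j=0$.} Take $V=V_0$ and $a^2=2V_0\ell$. The bounds \eqref{eq:tail} add up over $i$ to at most $4TV_0e^{-\ell}\le18$. Also $ka^2=72\max\{k,\ell\}$. Hence $\N(y^{(0)})\le C(\sqrt k+\sqrt\ell)$.

\emph{The parts $1\le j\le J$.} Row $i$ contributes only if $v_i(x^\flat)>V_{j-1}\ge36/k$. By Lemma~\ref{lem:var}, on every path there are at most $Cke^{288/V_j}$ such rows. The probabilities $\pi$ of the rows therefore add up to at most this number. Taking $V=V_j$ and $a=24$ cancels the exponential factor, and $\N(y^{(j)})\le C\sqrt k$.

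\emph{The part $j=J+1$.} Fix a point $x'\in\mathcal C$. Under $\Q$ we have $v_{i,T}\le4v_i(x')+\Delta$ for all $i$. If $v_i(x')\le\max\{\Delta,V_0\}$, then $v_{i,T}\le V_J$ and row $i$ does not contribute. Every other row has $v_i(x')\ge36/k$ and $v_{i,T}\le5v_i(x')$. For these rows take $V=5v_i(x')$ and $a^2=1440$. By Lemma~\ref{lem:var} applied to $x'$, the bounds \eqref{eq:tail} add up to at most $Ck$. Hence $\N(y^{(J+1)})\le C\sqrt k$.

The triangle inequality for $\N$ now gives \eqref{eq:goal}.
\end{proof}

Since $\eps\le2\eps_*$, Claims~\ref{cl:drift}, \ref{cl:sqrt} and~\ref{cl:log} give $u\le C\eps_*$. This proves Theorem~\ref{thm:rip}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both constructions the input adapts only once.

\begin{proof}[Proof of (a)]
Let $n=\lfloor\frac12\log_2T\rfloor$. If $n<k$, then $\ell\le3k$ and a distortion of $\eps$ suffices. Take unit columns with $\langle\phi_1,\phi_2\rangle=\eps$ and all other pairs orthogonal. The input $x_1=x_2=1/\sqrt2$ gives $Y_T=\eps\sigma_1\sigma_2$.

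Suppose $n\ge k$. Then $\ell\le3n$ and $n+k2^n\le4^n\le T$. Put
\[
\gamma=\min\{\sqrt{\eps/2},\ \eps\sqrt{n/k}\,\},\qquad\alpha=\gamma/\sqrt k .
\]
The first $n$ columns are the standard basis of $\R^n$. They are followed by
\[
\phi_{s,j}=\alpha s/\sqrt n+\sqrt{1-\alpha^2}\,f_{s,j},\qquad s\in\{-1,1\}^n,\quad1\le j\le k,
\]
where the $f_{s,j}$ are orthonormal and orthogonal to $\R^n$. Any remaining columns are further orthonormal directions and can be ignored.

Let $(a,b)$ be coefficients for these two groups, and let $q=\sum_{s,j}b_{s,j}s/\sqrt n$. Then
\begin{equation}\label{eq:ex}
\|\Phi(a,b)\|^2-\|(a,b)\|^2=2\alpha\langle a,q\rangle+\alpha^2(\|q\|^2-\|b\|^2).
\end{equation}
If $(a,b)$ is a $k$-sparse unit vector, then $\|a\|_1+\|b\|_1\le\sqrt k$. Hence $|\langle a,q\rangle|\le\|a\|_1\|b\|_1/\sqrt n\le k/(4\sqrt n)$ and $\|q\|^2\le k$. So \eqref{eq:ex} is at most $\frac\gamma2\sqrt{k/n}+\gamma^2\le\eps$ in absolute value, and $\Phi$ is $(k,\eps)$-RIP.

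The input gives weight $(2n)^{-1/2}$ to each of the first $n$ columns and observes $s=(\sigma_1,\dots,\sigma_n)$. It then gives weight $(2k)^{-1/2}$ to each of $\phi_{s,1},\dots,\phi_{s,k}$, and zero to the other columns. With probability $2^{-k}$ these $k$ columns all receive the sign $+1$. In that case \eqref{eq:ex} gives $Y_T=\alpha\sqrt k+\alpha^2(k-1)/2\ge\gamma$. Since $1+\sqrt{\ell/k}\le3\sqrt{n/k}$, this is the stated bound.
\end{proof}

\begin{remark}
The large number of rows in this example is not essential. Compose $\Phi$ with a Gaussian matrix that preserves, within a factor $1\pm c\eps$, the squared norms of all $k$-sparse combinations of columns and of the at most $T$ successful values of $A_T$. Up to constants and the exact normalization of the columns, this gives the same lower bound with $M=O(\eps^{-2}k\log(eT/k))$.
\end{remark}

\begin{proof}[Proof of (b)]
Index the columns by $0,1,\dots,kn$, in this order, and use their natural filtration. Split $\{1,\dots,kn\}$ into $k$ blocks of size $n$. Let $R$ contain one independent uniform element from each block. With independent uniform signs $\sigma_t$, put
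\[
\z_0=\sigma_0k^{-1/2}\sum_{t\in R}e_t,\qquad\z_t=\sigma_te_t\quad(1\le t\le kn).
\]
For any coefficients, the final distortion is $Y=2\sigma_0x_0k^{-1/2}\sum_{t\in R}x_t\sigma_t$.

For all real $a$,
\[
1+(\cosh a-1)/n\le\exp(a^2/\log n).
\]
Indeed, if $|a|\ge\log n$, the left side is at most $e^{|a|}\le e^{a^2/\log n}$. If $|a|\le\log n$, monotonicity of $(\cosh a-1)/a^2$ in $|a|$ gives $(\cosh a-1)/n\le a^2/(2\log^2n)\le a^2/\log n$.

Let $x$ be a deterministic unit vector. Independence of the blocks gives
\[
\E\exp\Big(\lambda\sum_{t\in R}x_t\sigma_t\Big)\le\prod_{t\ge1}\Big(1+\frac{\cosh(\lambda x_t)-1}{n}\Big)\le\exp\Big(\frac{\lambda^2(1-x_0^2)}{\log n}\Big).
\]
Since $4x_0^2(1-x_0^2)\le1$, we get $\E e^{\lambda Y}\le\exp(\lambda^2/(k\log n))$. Chernoff's bound gives $\prob(|Y|>\eps)\le2n^{-k\eps^2/4}$.

A sequential input can take $x_0=1/\sqrt2$, read $R$ from $\z_0$, and set $x_t=(2k)^{-1/2}\one\{t\in R\}$. Then $Y=\sigma_0k^{-1}\sum_{t\in R}\sigma_t$, which has absolute value one with probability $2^{1-k}$.
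\end{proof}

\section{Conclusions}

Whether a JL guarantee survives sequential inputs depends on the symmetry among the columns. If they are i.i.d., the fixed-vector guarantee transfers with no further assumption. If they have different laws, the input can select columns that are correlated with the current sketch. For randomly signed restricted isometries, this can raise the distortion to its square root and no further, and it costs only a constant once the order is polylogarithmic in the horizon.

Two quantitative questions remain. We do not know whether the factor $\Lambda$ in Theorem~\ref{thm:rip} is needed when $k$ is near $\log T$. We also do not know whether Theorem~\ref{thm:iid} holds with distortion $C\eps$ and a failure probability linear in $\delta$, up to powers of $\log T$.

\appendix
\section{Additional lemmas}\label{app}

\begin{lemma}[Spherical caps]\label{lem:cap}
If $g$ is uniform on the unit sphere of $\R^n$ and $0<s\le1/2$, then $\prob(g_1\ge s)\ge ce^{-4ns^2}$.
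\end{lemma}
\begin{proof}
Write $g=G/\|G\|$ with $G$ standard Gaussian. The events $G_1\ge2s\sqrt n$ and $\sum_{j>1}G_j^2\le2n$ are independent, with probabilities at least $ce^{-4ns^2}$ and $1/2$. When both occur, $g_1>0$ and $g_1^2\ge4s^2/(4s^2+2)\ge s^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We test the RIP on a random sparse vector $\xi$. Form a set $I$ by including each $t$ independently with probability $kx_t^2\le1$. Let $g$ be an independent uniform point of the unit sphere of $\R^{4k}$. If $|I|\le4k$, let $\xi$ carry the first $|I|$ coordinates of $g$ on $I$ and vanish elsewhere. Otherwise let $\xi=0$. By \eqref{eq:block}, $\|H\xi\|_{(k)}\le6\eps=2\theta\sqrt k$ always. Hence
\begin{equation}\label{eq:count}
\sum_i\prob\big((H\xi)_i>2\theta\big)\le k .
\end{equation}

Fix $i$ with $v:=v_i(x)\ge36/k$. The sum $\sum_{t\in I}B_{it}^2$ has mean $kv$ and variance at most $kv$. By Chebyshev's inequality, it is less than $kv/2$ with probability at most $4/(kv)\le1/9$. By Markov's inequality, $\prob(|I|>4k)\le1/4$. So with probability at least $1/2$,
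\[
|I|\le4k\qquad\text{and}\qquad\sum_{t\in I}H_{it}^2\ge\theta^2kv/2 .
\]
Given such a set $I$, the variable $(H\xi)_i$ has the law of $g_1(\sum_{t\in I}H_{it}^2)^{1/2}$. This exceeds $2\theta$ whenever $g_1\ge s:=3/\sqrt{kv}$. Since $s\le1/2$, Lemma~\ref{lem:cap} with $n=4k$ gives $\prob((H\xi)_i>2\theta)\ge ce^{-144/v}$. Substituting into \eqref{eq:count} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
If $\Delta=1$, one cell suffices. Otherwise let $r=\lfloor k/\ell\rfloor\ge k/(2\ell)$. We use Maurey's empirical method \citep{pisier}. Put $B_{i0}=0$. To each tuple $(t_1,\dots,t_r)\in\{0,\dots,T\}^r$ associate the numbers $\hat v_i=r^{-1}\sum_jB_{it_j}^2$ and the cell
\[
\Big\{x\in\mathcal X:\ \tfrac12v_i(x)-\ell/r\le\hat v_i\le2v_i(x)+\ell/r\ \text{ for all }i\Big\}.
\]
There are at most $(T+1)^r\le e^k$ cells. Two points of one cell satisfy $v_i(x)\le4v_i(x')+4\ell/r\le4v_i(x')+\Delta$.

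To see that the cells cover $\mathcal X$, fix $x\in\mathcal X$. Draw $t_1,\dots,t_r$ independently, giving probability $x_t^2$ to each $t\ge1$ and the remaining probability to $0$. Each $X=B_{it_j}^2$ lies in $[0,1]$ and has mean $v_i(x)$. By convexity, $\E e^X\le e^{2v_i(x)}$ and $\E e^{-X}\le e^{-v_i(x)/2}$. Chernoff's bound shows that each of the $2T$ inequalities defining the cell fails for $x$ with probability at most $e^{-\ell}=1/(4T)$. Some tuple therefore satisfies all of them.
\end{proof}

\end{document}
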